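# Exact Regret Exponents of Saddle Point and One-Message Linear Algorithms on Periodic Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with Lipschitz losses on the periodic grid with $N=n^d$ agents, for fixed dimension $d$ and an operating time $T$ that is large relative to $n$. We first consider the unprojected Arrow–Hurwicz iteration with constant step sizes, dual regularization and an augmented Lagrangian term. A suitable tuning has global network regret $O(N\sqrt{nT})$. We show that the worst-case regret of an individual agent, minimized over all tunings, is $Nn^{(d+3)/(d+7)+o(1)}\sqrt T$. This is polynomially larger in every dimension $d\ge2$, because the iteration carries waves that an adversary can focus on one agent. We then determine the best exponent of $n$ among all linear time-invariant algorithms in which identical agents store a fixed number $m\geq2$ of vectors and broadcast one vector per round. It equals $1/2$, the optimal exponent for unrestricted algorithms, if and only if $d\le4m-5$.**

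## I. Introduction

In networked online learning each agent observes its own losses but is judged on the losses of the whole network. Koppel, Jakubiec and Ribeiro [1] measure performance by the local regret of each agent and by its average, the global regret. They propose a saddle point algorithm, state the same $O(\sqrt T)$ bound for both regrets, and observe slower and more oscillatory learning on cycles and grids. This paper determines how far such guarantees can be improved on the periodic versions of these networks.

For a single learner, online gradient descent has regret of the optimal order $\sqrt T$ [2], [3]. On a network with spectral gap $\rho$, averaging methods [4], [5] have local regret bounds proportional to $\rho^{-1/2}\sqrt T$. Wan et al. [6] obtain $O(N\rho^{-1/4}\sqrt{T\log N})$ by freezing the plays over long blocks while accelerated gossip [7] runs. Blocks are also used in the recent extension to compressed messages [8]. On grids $\rho\asymp n^{-2}$, so these bounds correspond to exponents $1$ and $1/2$ of $n$. The exponent $1/2$ cannot be improved. The delay argument of [6] shows this for cycles, and it applies in every dimension because a constant fraction of the agents lie at distance of order $n$. That argument does not distinguish among algorithms or among dimensions.

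The saddle point method applies one linear rule in every round. Transfer function descriptions of such rules are developed in [9]. For the asymptotic rate of static averaging with known spectral bounds, one extra memory slot is as good as many [10]. The dimension of a network has been used to design time-varying gossip [11] and to bound the noise rejection of linear feedback [12]. Our mechanism is the classical failure of wave propagation to preserve the maximum norm in dimension two or more [13]. We also borrow interlacing poles and zeros from circuit synthesis, and input filtering from dynamic consensus [14].

Our main contribution is a pair of upper and lower bounds on local regret with matching exponents. Section II defines the two classes of algorithms and explains why the iteration of [1] needs to be modified. Section III gives the exponents and an algorithm with $m$ stored vectors. Section IV proves that the exponents are attained (Theorem 1) and that no algorithm in the respective class improves them over long horizons (Theorem 2). Section V discusses their values, and Section VI concludes.

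## II. Regret Minimization on Grids

The agents are the nodes of $\mathbb Z_n^d$, and $n_j$ is the set of the $2d$ neighbors of $j$. Let $L$ be the graph Laplacian and $J=\mathbf 1\mathbf 1^T/N$. The eigenvalues of $L$ are
$$\mu(\theta)=\sum_{i=1}^d4\sin^2(\theta_i/2),\qquad\theta\in(2\pi/n)\mathbb Z^d .$$
They include $\mu_k=4\sin^2(\pi k/n)$, and $\mu_1$ is the smallest positive one. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. Constants $c,C>0$ depend only on $d$ and $m$, and $n$ is assumed large in terms of these.

At time $t$, agent $j$ plays $x_{j,t}\in\mathbb R^p$ and observes a subgradient $g_{j,t}$ of its loss $f_{j,t}$ at that point.

**Assumption 1** *The losses $f_{j,t}:\mathbb R^p\to\mathbb R$ are convex and 1-Lipschitz.*

The local and global regrets are
$$\mathbf{Reg}_T^j=\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_{j,t})-\min_{\|u\|\le1}\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(u),\qquad\mathbf{Reg}_T=\frac1N\sum_j\mathbf{Reg}_T^j .$$
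Plays are not projected. Remark 2 discusses constraints.

### A. Saddle point algorithms

A *saddle point algorithm* starts from zero and iterates
$$\begin{aligned}x_{j,t+1}&=x_{j,t}-\epsilon\Big(g_{j,t}+\sum_{k\in n_j}(\lambda_{jk,t}-\lambda_{kj,t})\Big)-\nu\sum_{k\in n_j}(x_{j,t}-x_{k,t}),\\ \lambda_{jk,t+1}&=(1-\gamma)\lambda_{jk,t}+\sigma(x_{j,t}-x_{k,t}).\end{aligned}\tag{1}$$
The real parameters $\epsilon,\sigma,\gamma,\nu$ may depend on $n$, $d$ and $T$. Here $\gamma$ is a dual regularization, as in [15], [16], and $\nu$ comes from an augmented Lagrangian. Apart from projections, the method of [1] is the case $\epsilon=\sigma=1/\sqrt T$, $\gamma=\nu=0$.

**Remark 1** Theorems 1 and 2 of [1] do not hold as stated. The multiplier chosen in equation (50) of that paper depends on $t$, while its Lemma 1 requires a fixed multiplier. For a counterexample take two agents, $X=[-1,1]$, $x_{1,1}=-x_{2,1}=1/8$ and $f_{i,t}(x)=(x-x_{i,t})^2$ on $X$. All observed gradients vanish, so $(x_{1,t}-x_{2,t})+\mathrm i(\lambda_{12,t}-\lambda_{21,t})$ is multiplied by $1+2\mathrm i\epsilon$ in each round. Its modulus stays in $[1/4,e^2/4]$, and all variables remain in $[-1,1]$, so projections onto sets containing this interval are inactive. Each agent has regret $\frac12\sum_t(x_{1,t}-x_{2,t})^2=\Theta(T)$. We use no result of [1] below.

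### B. Linear algorithms with $m$ registers

An *$m$-register algorithm* keeps, for each coordinate of the play, a state $\xi_{j,t}\in\mathbb R^m$ with $\xi_{j,1}=0$. It broadcasts one message $w_{j,t}$ and follows
$$\begin{aligned}x_{j,t}&=\mathbf c^T\xi_{j,t},\qquad w_{j,t}=\mathbf e^T\xi_{j,t}+e_0g_{j,t},\\ \xi_{j,t+1}&=(I-\mathbf A)\xi_{j,t}-\mathbf a\,g_{j,t}-\mathbf b\sum_{k\in n_j}(w_{j,t}-w_{k,t}).\end{aligned}\tag{2}$$
The real coefficients are the same for all agents, coordinates and rounds. They may depend on $n$, $d$ and $T$, and stability is not assumed. Iteration (1) has two registers, $x_j$ and $\sum_k(\lambda_{jk}-\lambda_{kj})$.

The stacked plays of (2) are $x_t=-\sum_{k=1}^{t-1}h_k(L)g_{t-k}$, where $h_k$ is a polynomial of degree at most $k$. With $z=1/(1+s)$, the transfer function is
$$H(s,\mu)=\sum_{k\ge1}h_k(\mu)z^k=\mathbf c^T(sI+\mathbf A+\mu\mathbf b\mathbf e^T)^{-1}(\mathbf a+\mu e_0\mathbf b)=\frac{P_0(s)+\mu P_1(s)}{Q_0(s)+\mu Q_1(s)}.\tag{3}$$
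The four polynomials are real and have degree at most $m$. The dependence on $\mu$ is affine because $\mu$ multiplies a matrix of rank at most one in both the determinant and the bordered determinant of Cramer's rule. For (1),
$$H(s,\mu)=\frac{\epsilon(s+\gamma)}{s(s+\gamma)+\mu(\nu s+\nu\gamma+2\epsilon\sigma)}.\tag{4}$$
The disc $|z|<1$ corresponds to $\Omega=\{s:|1+s|>1\}\cup\{\infty\}$. Frequency $\omega$ corresponds to $s=e^{\mathrm i\omega}-1$.

## III. An Interlacing Algorithm

Put $q=(d+1)/2$. For saddle point algorithms and $m$-register algorithms, $m\ge2$, define respectively
$$\Gamma_{\rm sp}=\frac2{q-1},\qquad\Gamma_m=\max_{1\le a\le m-1}(2a-1)\sum_{i=a}^{m-1}\frac2{q-2i}\prod_{l=a}^{i-1}\frac{q+2l}{q-2l}.\tag{5}$$
We set $\Gamma_{\rm sp}=\infty$ if $d=1$, and $\Gamma_m=\infty$ if $q\le2m-2$, that is, if $d\le4m-5$. The exponent of either class is
$$\alpha=\frac{1+\Gamma}{1+2\Gamma},\tag{6}$$
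with $\alpha=1/2$ when $\Gamma=\infty$. In particular $\alpha_{\rm sp}=(d+3)/(d+7)$.

To construct the algorithm, let $\beta=2\alpha$ and $y_*=2\beta-2$. Let $a$ attain the maximum in (5), with $a=m-1$ if $\Gamma_m=\infty$. Set
$$y_1=\dots=y_{2a-2}=0,\qquad y_{2a-1}=y_*,\qquad y_{2i}=y_{2i+1}=y_{2i-1}+\tau_i\quad(a\le i<m),$$
and let $F(y)=y+\sum_{k=1}^{2m-2}(y-y_k)_+$. If $\Gamma_m=\infty$, take $\tau_{m-1}=1$. Otherwise define successively $\tau_i=2F(y_{2i-1})/(q-2i)$.

In the latter case $F(y_*)=(2a-1)y_*$. On $[y_{2i-1},y_{2i}]$ the function $F$ has slope $2i$ and grows by the factor $(q+2i)/(q-2i)$, so $\sum_i\tau_i=\Gamma_my_*$. Thus in both cases
$$\sum_i\tau_i=2-\beta,\qquad y_{2m-1}=\beta,\qquad q\min\{y-y_{2i-1},\,y_{2i}-y\}\le F(y)\ \text{ on }[y_{2i-1},y_{2i}].\tag{7}$$
The last inequality holds at the endpoints and the midpoint, and hence throughout.

Define rates $r_0=0$ and $r_k=2^{k-2m+1}n^{y_k-\beta}$ for $1\le k\le2m-1$. Then $r_{k+1}\ge2r_k$ and $r_{2m-1}=1$. Let
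$$Q_0=8d\,s\prod_{i=1}^{m-1}(s+r_{2i-1}),\qquad Q_1=\prod_{i=1}^{m-1}(s+r_{2i}),\qquad W=8d\prod_{k=1}^{2m-2}r_k .$$
Each agent keeps one register for each $r\in\{0,r_1,r_3,\dots,r_{2m-3}\}$ and runs
$$\xi^r_{j,t+1}=(1-r)\xi^r_{j,t}-\frac{\epsilon g_{j,t}+Q_1(-r)(Lw_t)_j}{Q_0'(-r)},\qquad w_{j,t}=\sum_r\xi^r_{j,t},\qquad x_{j,t}=\sum_r\frac{W\xi^r_{j,t}}{Q_1(-r)}.\tag{8}$$

Write $\psi=Q_0/Q_1$ and $E=W/(Q_0Q_1)=s^{-1}\prod_{k=1}^{2m-2}r_k/(s+r_k)$. Let $E_0$ collect the partial fractions of $E$ at the zeros of $Q_0$. Summing (8) over $r$ gives $w=-\epsilon g/(Q_0+\mu Q_1)$ in each mode. Similarly $x=-\epsilon E_0g-\mu Ww/Q_0$, so
$$H(s,\mu)=\epsilon\Big(E_0-E+E\,\frac{\psi}{\psi+\mu}\Big).\tag{9}$$

For the saddle point class use $m=2$, $\beta=2\alpha_{\rm sp}$, $y_1=y_*$ and $y_2=y_3=\beta$, and choose
$$\nu=\frac1{8d},\qquad\gamma=r_1,\qquad2\epsilon\sigma=\frac{r_2-r_1}{8d}.\tag{10}$$
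By (4), identity (9) then holds with $E=E_0=1/s$. Relations (7) hold with $F(y)=y$.

## IV. Regret Bounds

### A. Upper bounds

Resonance occurs when $\psi$ is close to the negative real axis. The first lemma computes the angle between them.

**Lemma 1** *For $s=e^{\mathrm i\omega}-1$ with $0<\omega<\pi$,*
$$\delta(\omega):=\pi-\arg\psi(s)=\sum_{i=0}^{m-1}\int_{r_{2i}}^{r_{2i+1}}\frac{\sin\omega}{|s+r|^2}\,dr\in(0,\pi/2).\tag{11}$$
*For $\pi/2\le|\omega|\le\pi$ we have $|\psi|\ge8d$. For $0<\mu\le4d$, all zeros of $Q_0+\mu Q_1$ satisfy $|1+s|<1$.*

**Proof:** The angle $\vartheta(r)=\arg(s+r)$ has derivative $-\sin\omega/|s+r|^2$, with $\vartheta(0)=(\pi+\omega)/2$ and $\vartheta(1)=\omega$. Subtracting $\arg\psi=\vartheta(0)+\sum_i[\vartheta(r_{2i-1})-\vartheta(r_{2i})]$ from $\pi=2\vartheta(0)-\vartheta(1)$ gives (11). If $|\omega|\ge\pi/2$, then $|s|\geq1$ and $|s+r|$ decreases on $[0,1]$, so $|\psi|\ge8d$.

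It follows that $Q_0+\mu Q_1$ has no zero on $|1+s|=1$ for $0<\mu\le4d$. For small $\mu>0$ its zeros lie inside this circle, since the zero of $Q_0$ at the origin moves to the left. By continuity they remain inside. ■

For network signals put $\|g\|_*=\max_j(\sum_t\|g_{j,t}\|^2)^{1/2}$, and call the induced operator norm the *gain*. By Parseval's identity, a scalar frequency multiplier has gain at most its supremum. A fixed matrix has gain at most its $\|\cdot\|_\infty$ norm.

**Lemma 2** *Suppose that on a set of frequencies $\kappa^2\le|\psi|\le4\kappa^2\le C$ and $\pi-|\arg\psi|\ge\delta>0$. Restricted to this set, the filter $\psi(\psi+L)^{-1}$ has gain at most $C\delta^{-q-1}$, and at most $C\delta^{-q}$ if $\kappa\le1/4$.*

**Proof:** Expand
$$\frac\psi{\psi+\mu}=\sum_{k=0}^{d-1}\frac{\psi(\kappa^2-\psi)^k}{(\kappa^2+\mu)^{k+1}}+S,\qquad S=\frac{\psi(\kappa^2-\psi)^d}{(\kappa^2+\mu)^d(\psi+\mu)}.$$
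The matrix $\kappa^2(\kappa^2+L)^{-1}$ is stochastic, so the sum has bounded gain.

Regard $S$ as a function of $\theta\in[-\pi,\pi]^d$ through $\mu(\theta)\asymp|\theta|^2$. Outside the shell $\kappa^2/2\le\mu\le8\kappa^2$ we have $|\psi/(\psi+\mu)|\le2$, and the integral of $|S|^2$ there is at most $C\kappa^d$. On the shell use
$$|\psi+\mu|^2\ge(|\psi|-\mu)^2+4|\psi|\mu\sin^2(\delta/2)\ge\sin^2(\delta/2)(|\psi|+\mu)^2.\tag{12}$$
If $\kappa\le1/4$, the distribution of $\mu(\theta)$ has density at most $C\kappa^{d-2}$ on the shell. Therefore $\int|S|^2\le C\kappa^d/\delta$. For $\kappa>1/4$, (12) gives $\int|S|^2\le C\kappa^d/\delta^2$.

Let $\eta=c\kappa\delta$ with $c$ small. An imaginary shift of size at most $\eta$ in one coordinate changes $\mu(\theta)$ by at most $C\eta(|\theta|+\eta)$. By (12), this is at most half of both $|\psi+\mu|$ and $\kappa^2+\mu$, so $|S|$ changes by a bounded factor. Shifting contours in each coordinate direction and applying Parseval's identity, the Fourier coefficients $G_\omega(v)$ of $S$ satisfy
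$$\sum_{v\in\mathbb Z^d}e^{2\eta\|v\|_\infty}|G_\omega(v)|^2\le C\int|S|^2 .$$

Extend the input periodically to $\mathbb Z^d$. The output of $S$ at agent $j$ is $\sum_vG_\omega(v)\hat g_{j-v}(\omega)$. Apply the Cauchy–Schwarz inequality with the weights above and integrate over $\omega$. Since $\sum_ve^{-2\eta\|v\|_\infty}\le C\eta^{-d}$, the squared gain is at most $C\eta^{-d}\sup_\omega\int|S|^2$. This is $C\delta^{-d-1}$ or $C\delta^{-d-2}$ in the two cases. ■

**Theorem 1** *Let Assumption 1 hold. For every $T$ and a suitable $\epsilon$, algorithm (8) and the saddle point algorithm tuned by (10) satisfy*
$$\max_j\mathbf{Reg}_T^j\le CNn^{\alpha}(\log n)^2\sqrt T,$$
*with $\alpha=\alpha_m$ and $\alpha=\alpha_{\rm sp}$ respectively. If (10) is used with $r_1=1/(4n)$ and $r_2=1/2$ instead, a suitable $\epsilon$ gives $\mathbf{Reg}_T\le CN\sqrt{nT}$.*

**Proof:** Let $\bar g_t$ be the average gradient, $\tilde x_t=-\epsilon\sum_{k<t}\bar g_k$, and $\Delta_j=\sum_t\|x_{j,t}-\tilde x_t\|$. Assumption 1 gives
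$$f_{i,t}(x_{j,t})-f_{i,t}(u)\le g_{i,t}^T(\tilde x_t-u)+\|x_{j,t}-\tilde x_t\|+2\|x_{i,t}-\tilde x_t\|.$$
Summing and using the gradient descent bound [2] for $\tilde x_t$,
$$\frac1N\mathbf{Reg}_T^j\le\frac1{2\epsilon}+\epsilon T+\Delta_j+\frac2N\sum_i\Delta_i.\tag{13}$$

Extend the gradients by zero outside $[1,T]$, so that $\|g\|_*\le\sqrt T$. By (9), the map from $-\epsilon g$ to $x-\tilde x\mathbf 1$ is
$$(E_0-E)I+(E-1/s)J+E\psi(\psi+L)^{-1}(I-J).\tag{14}$$
It is stable by Lemma 1. Since $r_{k+1}\ge2r_k$, the residues of $E$ are bounded by $C$. Also $|s+r|^2=r^2+4(1-r)\sin^2(\omega/2)$. The first two terms of (14) therefore have gain at most $C/r_1\le Cn^\beta$. We split the third into three frequency ranges, using symmetry to take $\omega\geq0$. Put $\omega_0=n^{-\beta}/\log^2n$.

For $\omega\le\omega_0$, (7) gives $|\psi|\le C\omega n^{\beta-2}$ and $|E\psi|\le Cn^{\beta-2}$. The pseudoinverse $L^\dagger=\int_0^\infty(e^{-tL}-J)\,dt$ satisfies
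$$\|L^\dagger\|_\infty\le\int_0^\infty\min\{2,\sqrt Ne^{-\mu_1t}\}\,dt\le Cn^2\log n .$$
The series $(\psi+L)^{-1}(I-J)=\sum_{k\geq0}(-\psi)^k(L^\dagger)^{k+1}$ then bounds the gain by $Cn^\beta\log n$.

For $\omega\ge\pi/2$ we have $|E|\le1$ and $|\psi|\ge2\|L\|_\infty$. A series in $L/\psi$ bounds the gain by $C$.

For $\omega_0\le\omega\le\pi/2$, formula (11) gives $\delta\ge c\sum_i\int_{r_{2i}}^{r_{2i+1}}\omega(r^2+\omega^2)^{-1}dr$. Hence $\delta\ge c$ when $\omega\le n^{y_*-\beta}$, and also when $\omega$ is bounded below by a constant. In these cases we use $|E|\le C/\omega$. At the remaining frequencies $\omega=n^{y-\beta}$ with $y\in[y_{2i-1},y_{2i}]$ for some $i$. The two adjacent intervals of integration give
$$\delta\ge c\,n^{-\min\{y-y_{2i-1},\,y_{2i}-y\}},\qquad\text{while}\quad|E|\le Cn^{\beta-F(y)} .$$
By (7), $|E|\le Cn^\beta\delta^q\log^2n$ throughout this range. Partition the range into $O(\log^2n)$ sets according to the dyadic sizes of $|\psi|$ and $\delta$, and apply Lemma 2 to each. On sets with $\kappa>1/4$ we have $\delta\ge c$, because $|\psi|\le C\omega$.

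The total gain of (14) is thus at most $Cn^\beta\log^4n$, and $\Delta_j\le C\epsilon Tn^\beta\log^4n$. Optimizing $\epsilon$ in (13) proves the first claim.

For the second tuning we show that $|\psi/(s(\psi+\mu))|\le Cn$ at every positive eigenvalue. For $\omega\le c/n$ this follows from $|\psi|\le C\omega/n\le\mu_1/2$. For $c/n\le\omega\le\pi/2$ it follows from $\delta\ge c/(n\omega)$ and (12). For larger $\omega$ it follows from $|\psi|\ge8d$. Parseval's identity in space and time gives $N^{-1}\sum_j\Delta_j\le C\epsilon nT$. Average (13) over $j$ and take $\epsilon=1/\sqrt{nT}$. ■

### B. Lower bounds

It suffices to take $p=1$. Fix one of the two classes. Let $R_T$ be the infimum, over its algorithms, of the supremum of $\mathbf{Reg}_T^j/N$ over agents and losses. Put $\mathcal R=\liminf_{T\to\infty}R_T/\sqrt T$, which is finite by Theorem 1. From here on $H$, $P_i$ and $Q_i$ refer to the limit constructed in the next lemma.

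**Lemma 3** *We have $\mathcal R\ge c$. There are functions $H(\cdot,\mu)$ analytic on $\Omega$, one for each eigenvalue $\mu$, and real polynomials $P_0,P_1,Q_0,Q_1$ of degree at most $m$, not all zero, with these properties.*

*(a) $(Q_0+\mu Q_1)H(\cdot,\mu)=P_0+\mu P_1$. The coefficient of $z^k$ in $H$ is a polynomial in $\mu$ of degree at most $k$, and $H(\cdot,0)$ is rational of degree at most $m$.*

*(b) $\|H(s,L)(I-J)\|_\infty\le1$ for $s\in\Omega$.*

*(c) $H(s,0)\ge c/(\mathcal R^2s)-1$ for real $s>0$.*

*For the saddle point class, $P_1=0$ and $sH(s,0)$ is constant.*

**Proof:** Take an algorithm with worst-case local regret $NR$, where $R\le T/2$. Define the Fejér mean $H_T(z,\mu)=\sum_{k<T}(1-k/T)h_k(\mu)z^k$.

We first bound the disagreement. Let $|g_{i,t}|\le1/2$ and $\sum_ig_{i,t}=0$, and let $x_{i,t}$ be the plays produced by these gradients. Let $I_{i,t}$ be the segment between $0$ and $x_{i,t}$, and set
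$$f_{i,t}(x)=g_{i,t}x+\tfrac12\operatorname{dist}(x,I_{i,t}).$$
These losses reproduce the given gradients. Slightly enlarging the segments and passing to the limit makes the choice of subgradient immaterial. Comparison with $u=0$ gives $N^{-1}\sum_{t,i}\operatorname{dist}(x_{j,t},I_{i,t})\le2R$ for every $j$. We have
$$\operatorname{dist}(x_{j,t},I_{i,t})+\operatorname{dist}(x_{i,t},I_{j,t})=|x_{i,t}-x_{j,t}|$$
and $\sum_jx_{j,t}=0$. Averaging over $j$ therefore yields $N^{-1}\sum_{t,i}|x_{i,t}|\le4R$. Since $\operatorname{dist}(x_{j,t},I_{i,t})\ge|x_{j,t}|-|x_{i,t}|$, we obtain $\sum_t|x_{j,t}|\le6R$ for every $j$.

Apply this, after scaling, to the real and imaginary parts of $g_t=z^{-t}(I-J)v$, where $|z|=1$ and $\|v\|_\infty\le1$. For this input $T^{-1}\sum_tz^tx_t=-H_T(z,L)(I-J)v$. With the maximum principle,
$$\|H_T(z,L)(I-J)\|_\infty\le M:=48R/T\qquad(|z|\le1).\tag{15}$$

Next give all agents the same linear loss. Use gradients $\cos(\omega t+\phi)$, compare with $u=0$, and average over $\phi$. This gives $\operatorname{Re}H_T(e^{\mathrm i\omega},0)\ge-2R/T$, so $\Pi(\omega)=\operatorname{Re}H_T(e^{\mathrm i\omega},0)+M$ is nonnegative. The constant gradient $-2R/T$ and $u=1$ give $\Pi(0)\geq H_T(1,0)\ge T/(4R)$.

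Let $0<\eta\le1$ and $k=\lceil1/\eta\rceil\le T$. The Poisson kernel at $1-\eta$ is at least $\eta/(\eta^2+4\sin^2(\omega/2))$. It is therefore at least one sixth of the Fejér kernel $K_k$, which is bounded by both $k$ and $1/(k\sin^2(\omega/2))$. The nonnegative trigonometric polynomial $\Pi K_k$ has degree below $2T$. Its mean equals its average at $2T$ equally spaced points, and so is at least $\Pi(0)k/(2T)$. Consequently
$$\frac{H_T(1-\eta,0)}M+1\ge\frac{T}{48^2R^2\eta}.\tag{16}$$
The case $\eta=1$ gives $R\ge\sqrt T/48$.

Now take algorithms and horizons $T\to\infty$ with $R/\sqrt T\to\mathcal R$. The functions $H_T/M$ are locally bounded on the disc. For $\mu>0$ this follows from (15). For $\mu=0$ they vanish at the origin and have real part at least $-1$. Let $H$ be a subsequential limit. Then (15) and (16) give (b) and (c), since $z=1-\eta$ corresponds to $s\ge\eta$.

Divide the numerator in (3) by $M$, normalize the joint coefficient vector of the four polynomials, and pass to a convergent subsequence. After clearing denominators, (3) passes to the limit coefficient by coefficient in $z$. Normalizing the pair $(P_0,Q_0)$ separately shows that $H(\cdot,0)$ has degree at most $m$. The remaining assertions are closed linear conditions, satisfied before the limit by (3) and (4). ■

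The following lemma constructs a wave that converges on one agent.

**Lemma 4** *There is $c_0>0$ such that the following holds. Let $\zeta=\kappa^2e^{\mathrm i\delta}$, where $0<\kappa\le c_0$, $|\delta|\le1/\Lambda$ and $1/c_0\le\Lambda\le n\kappa/8$. Then some $u\in\mathbb C^N$ satisfies*
$$Ju=0,\qquad\|u\|_\infty=1,\qquad\|(L-\zeta)u\|_\infty\le C\kappa^2\Lambda^{-q}.$$

**Proof:** For $\xi\in\mathbb R^{d-1}$ with $|\xi|\le1/2$, solve $\kappa^{-2}\mu(\kappa\xi,\kappa\phi)=e^{\mathrm i\delta}$ for $\phi$. The left side is analytic and equals $|\xi|^2+\phi^2$ at $\kappa=0$. The implicit function theorem gives a solution $\phi_{\kappa,\delta}(\xi)$ that is analytic in all variables, real when $\delta=0$, and equal to $\sqrt{1-|\xi|^2}$ when $\kappa=\delta=0$. Fix a smooth function $A$ supported in $|\xi|<1/2$ with integral one, and put
$$U(v)=\int A(\xi)\exp\big(\mathrm i\kappa\,v\cdot(\xi,\phi_{\kappa,\delta}(\xi))\big)\,d\xi,\qquad v\in\mathbb Z^d .$$
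For $d=1$ this is a single plane wave. We have $U(0)=1$ and $LU=\zeta U$ on $\mathbb Z^d$.

We use the stationary phase estimate [17, Ch. VIII], [18, Sec. 7.7]. If $\phi$ is real and smooth, with nonsingular Hessian on the compact support of a smooth amplitude $A$, then
$$\Big|\int A(\xi)e^{\mathrm iw\cdot(\xi,\phi(\xi))}d\xi\Big|\le C|w|^{-(d-1)/2}.$$
The constant is uniform under small smooth perturbations of $\phi$, and over amplitudes with fixed support and bounded derivatives.

Let $\ell=\Lambda/\kappa$. For $|v|\le3\ell$, the factor $\exp(\mathrm i\kappa v_d(\phi_{\kappa,\delta}-\phi_{\kappa,0}))$ has bounded derivatives in $\xi$, because $\kappa\ell|\delta|\le1$. Absorb it into the amplitude. For $\ell/2\le|v|\le3\ell$ and neighbors $v'$ of $v$ we obtain
$$|U(v)|\le C\Lambda^{-(d-1)/2},\qquad|U(v)-U(v')|\le C\kappa\Lambda^{-(d-1)/2}.$$
The second bound holds because taking a difference multiplies the amplitude by $\kappa$ times a function with bounded derivatives.

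Let $\chi$ be a smooth cutoff at scale $\ell$, equal to one for $|v|\le\ell$ and zero for $|v|\ge2\ell$. Since $2\ell\le n/4$, the function $\chi U$ can be placed on the grid. Then
$$(L-\zeta)(\chi U)(v)=U(v)L\chi(v)-\sum_{v'\in n_v}(\chi(v)-\chi(v'))(U(v)-U(v')).$$
This is at most $C(\ell^{-2}+\kappa/\ell)\Lambda^{-(d-1)/2}\le C\kappa^2\Lambda^{-q}$ in modulus. Averaging over the grid shows that the mean of $\chi U$ has modulus at most $C\Lambda^{-q}\le1/2$. Subtract the mean and normalize. ■

**Lemma 5** *The polynomials $Q_0$, $Q_1$ and $W=P_0Q_1-P_1Q_0$ obtained from Lemma 3 are nonzero. The functions $\psi=Q_0/Q_1$ and $E=W/(Q_0Q_1)$ have these properties.*

*(i) $|\psi(s)|\le\mu_1$ and $|E(s)|\ge2$ for $0<s\le c/\mathcal R^2$.*

*(ii) At most $2m$ distinct eigenvalues $\mu$ satisfy $-\mu\in\psi(\Omega)$.*

*(iii) $|\psi(s)|\ge1$ for $|s|\ge C$.*

*(iv) If $s\in\Omega$ is not a zero of $Q_0Q_1$, and Lemma 4 applies to $\zeta=-\psi(s)$ and $\Lambda$, then $|E(s)|\le C\Lambda^{-q}$.*

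**Proof:** By (a) and (b), $|P_0+\mu P_1|\le|Q_0+\mu Q_1|$ on $\Omega$ at every positive eigenvalue. Interpolation at $\mu_1$ and $\mu_2\in[2\mu_1,4\mu_1]$ gives
$$|P_0|\le3|Q_0|+6\mu_1|Q_1|,\qquad\mu_1|P_1|\le2|Q_0|+5\mu_1|Q_1|.$$
For $0<s\le c/\mathcal R^2$, (c) gives $H(s,0)\ge9$ and hence $|P_0|\ge9|Q_0|$. It follows that $|Q_0|\le\mu_1|Q_1|$, $|P_1|\le7|Q_1|$ and $|W|\ge2|Q_0Q_1|$ there.

If $Q_1$ were zero, all four polynomials would vanish. Suppose $Q_0$ were zero. Then $P_0=0$ and $H(\cdot,\mu)=P_1/Q_1$ for all positive eigenvalues. By (a), $H(\cdot,0)$ would agree with $P_1/Q_1$ through order $z^{2m}$. Both have degree at most $m$, so they would coincide, contradicting (b) and (c). This proves the first assertion and (i).

We next show that $\psi(\infty)=\infty$. At each eigenvalue,
$$H(s,\mu)-\frac{P_1}{Q_1}=\frac{W}{Q_1^2\,(\psi+\mu)}.$$
Let $k\le2m$ be the order of $W/Q_1^2$ at $z=0$. If $\psi(\infty)$ were finite, the coefficient of $z^k$ on the right would be a nonzero constant times $1/(\psi(\infty)+\mu)$, for all but at most one eigenvalue. On the left it is a polynomial in $\mu$ of degree at most $2m$. This is impossible for large $n$.

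If $\psi(s)=-\mu$ with $s\in\Omega$, then $Q_0+\mu Q_1$ and $P_0+\mu P_1$ vanish at $s$, and so does $W$. This proves (ii). In particular $\psi$ omits three values within $1/4$ of $-1$, $-2$ and $-3$. By Montel's theorem such functions form a normal family on $\Omega$. Equicontinuity at $\infty$ gives (iii).

For (iv), take $u$ from Lemma 4 and put $e=(L+\psi)u$, so that $Je=0$. Applying (a) to $u$ gives
$$(W/Q_1)u=(Q_1H(s,L)-P_1)e .$$
Here $|\psi|\le1$, so interpolation at $\mu_1$ and the largest eigenvalue gives $|P_1|\le C|Q_1|$. By (b), $|W|\le C|Q_1|^2\|e\|_\infty\le C|Q_0Q_1|\Lambda^{-q}$. ■

Thus $|\psi|$ must rise from order $n^{-2}$ to order one as $|s|$ goes from $\mathcal R^{-2}$ to a constant. Quadratic growth produces waves, and (iv) limits how long it can last. This yields the lower bound.

**Theorem 2** *Fix $d\ge1$, $m\ge2$ and $\eta>0$. For all sufficiently large $n$ and all $T\ge T_0(n,d,m,\eta)$, every $m$-register algorithm admits losses satisfying Assumption 1 for which*
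$$\max_j\mathbf{Reg}_T^j\ge Nn^{\alpha_m-\eta}\sqrt T .$$
*For saddle point algorithms (1), the same holds with $\alpha_{\rm sp}=(d+3)/(d+7)$ in place of $\alpha_m$.*

**Proof:** Let $2\log_n\mathcal R\to b$ along a sequence $n\to\infty$. By Lemma 3 and Theorem 1, $0\le b\le2$. It suffices to show that $b\ge2\alpha$. We pass to subsequences freely.

*Step 1: a piecewise linear limit.* We may assume that the degrees of $Q_0,Q_1,W$ are constant. We may also assume that for each root $r$ the number $b+\log_n|r|$, clipped to $[0,b]$, converges to some $y_r$. For $A\in\{Q_0,Q_1,W\}$ let $\varphi_A(y)=\sum_r(y-y_r)_+$, summed over the roots of $A$ with multiplicity.

Call $s$ *generic* if $|s-r|\ge c\max\{|s|,|r|\}$ for all these roots. Every interval $[\varrho,2\varrho]$ contains a generic point. Choose a generic $s_0\asymp\mathcal R^{-2}$ in the range of Lemma 5(i). Factoring $A$ shows that
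$$|A(s)/A(s_0)|=n^{\varphi_A(y)+o(1)}\quad\text{for generic }s\text{ with }|s|=n^{y-b+o(1)},\ 0\le y\le b .$$
Hence $\log_n|\psi(s)|$ tends to $\Psi(y)=\Psi(0)+\varphi_{Q_0}(y)-\varphi_{Q_1}(y)$. By Lemma 5(i) and (iii), $\Psi(0)$ is finite, $\Psi(0)\le-2$ and $\Psi(b)\ge0$. In this proof let $F=\varphi_{Q_0}+\varphi_{Q_1}$, a convex function with $F(0)=0$. Since $\varphi_W\ge0$ and $|E(s_0)|\geq2$,
$$|E(s)|\ge n^{-F(y)-o(1)}.\tag{17}$$
For the saddle point class $E=H(\cdot,0)$ is a multiple of $1/s$, so (17) holds with $y$ in place of $F(y)$.

Choose $y_-<y_+$ with $\Psi(y_-)=-2$, $\Psi(y_+)=0$ and $-2<\Psi<0$ in between. Cut $[y_-,y_+]$ into *pieces* at the breakpoints of $F$. On each piece $\Psi$ has a constant integer slope $k$. Let $y$ be an interior point at distance $h$ from the nearer end, and put $\varrho=n^{y-b}$. Factoring again gives
$$\psi(s)=c_ns^k\big(1+O(n^{-h+o(1)})\big)\qquad(|s|\asymp\varrho).\tag{18}$$
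The number $c_n$ is real, because nonreal roots occur in conjugate pairs.

*Step 2: constraints on the pieces.* Suppose $k\ge3$. There is $w_0$ with $|w_0|=1$, $\operatorname{Re}w_0>0$ and $c_nw_0^k<0$. Apply Rouché's theorem to (18) on a small disc around $\varrho w_0$, which lies in $\Omega$. It shows that $-\psi(\Omega)$ contains the interval $|\psi(\varrho)|\,[1-c,1+c]$. Since $-2<\Psi(y)<0$, the number of distinct eigenvalues in this interval tends to infinity. This contradicts Lemma 5(ii), so every slope is at most $2$.

Call a piece *fast* if its slope is $2$. There the slopes of $\varphi_{Q_0}$ and $\varphi_{Q_1}$ are $i+1$ and $i-1$ for some $1\le i\le m-1$, and $F'=2i$. By convexity each index $i$ occurs at most once. Write that piece as $[u_i,u_i+\tau_i]$.

Let $y$ be an interior point of it that is not a breakpoint of $\varphi_W$. Take $s=\mathrm i\varrho$ if $c_n>0$, and $s=\varrho$ otherwise. This point is generic and lies in $\Omega$. By (18), $-\psi(s)=\kappa^2e^{\mathrm i\delta}$ with $|\delta|\le n^{-h+o(1)}$. Since $-2+2h\le\Psi(y)<0$, we have $\kappa\to0$ and $n\kappa\ge n^{h-o(1)}$. Lemma 5(iv) thus applies with $\Lambda=n^{h-o(1)}$, and comparison with (17) gives $qh\le F(y)$. Letting $y$ approach the midpoint,
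$$q\tau_i/2\le F(u_i)+i\tau_i.\tag{19}$$
For the saddle point class only $i=1$ is possible, and the same argument gives
$$q\tau_1/2\le u_1+\tau_1/2.\tag{20}$$

*Step 3: the total length of the fast pieces.* Define $D(y)=2-\Psi'(y)$ on $[y_-,y_+]$ and $D(y)=2$ elsewhere in $[0,b]$. Then $D=0$ on the fast pieces, $D\ge1$ elsewhere, and $\int_0^bD=2b-2$. This gives $b\ge1$, which settles the case $\Gamma=\infty$. It also gives
$$b\le2b-2+\sum_i\tau_i.\tag{21}$$

For finite $\Gamma$ we claim that $\sum_i\tau_i\le\Gamma(2b-2)$. For the saddle point class this follows from (20) and $u_1\le\int D$.

For $m$ registers, let $D_i$ be the integral of $D$ over the gap between fast piece $i$ and the preceding fast piece, or the origin if there is none. Set $D_i=\tau_i=0$ for absent indices. On this gap $F'\le(2i-1)D$. Indeed $F'\le2i-1$ there, except possibly before $y_-$, where $F'\le2i$ and $D=2$. Therefore
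$$F(u_i)\le\Phi_i:=\sum_{a\le i}(2a-1)D_a+\sum_{a<i}2a\tau_a .$$
By (19),
$$\tau_i\le\frac{2\Phi_i}{q-2i},\qquad\Phi_{i+1}\le\frac{q+2i}{q-2i}\Phi_i+(2i+1)D_{i+1},$$
and both inequalities also hold for absent indices. Unrolling the recursion yields
$$\sum_i\tau_i\le\sum_{a=1}^{m-1}D_a\,(2a-1)\sum_{i=a}^{m-1}\frac2{q-2i}\prod_{l=a}^{i-1}\frac{q+2l}{q-2l}\le\Gamma_m(2b-2).$$
This proves the claim. Substitution in (21) gives $b\le(1+\Gamma)(2b-2)$, which is $b\ge2\alpha$. ■

**Remark 2** Theorem 1 extends to a closed convex feasible set that contains the origin and lies in the unit ball. Agents play the projection of $x_{j,t}$ and leave their states unprojected. Inequality (13) then follows from nonexpansiveness and the regret bound for lazily projected gradient descent [3].

Theorem 2 extends to projection of the plays onto $[-1,1]$ under additional hypotheses. Suppose the transfer function is $\epsilon H_1$, where $H_1$ does not depend on $T$ and $\epsilon\to0^+$ as $T\to\infty$. Suppose also that $H_1(s,0)-1/s$, and $H_1(s,\mu)$ at positive eigenvalues, have no poles in $\overline\Omega$. Let $M$ be the larger of the suprema of $\|H_1(s,L)(I-J)\|_\infty$ and $-\operatorname{Re}H_1(s,0)$ over nonzero frequencies.

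At each fixed nonzero frequency the instances in Lemma 3 produce plays of size $O(\epsilon)$. The projection is inactive, so $R\ge(c-o(1))\epsilon TM$. Gradients equal to $-1$ for the first $1/(4\epsilon)$ rounds give $R\ge c\min\{T,1/\epsilon\}$. Thus $\liminf R^2/T\ge cM$. By the maximum principle $H_1/M$ has properties (a)–(c), and the rest of the proof is unchanged. In this extension $T_0$ may depend on the algorithm. We make no claim for other nonlinear modifications, including an active projection of the multipliers.

## V. Dependence on Dimension and Memory

By Theorems 1 and 2, the best local regret in each class is $Nn^{\alpha+o(1)}\sqrt T$ when $T\to\infty$ and then $n\to\infty$. Evaluating (5) and (6) gives
$$\alpha_2=\max\Big\{\frac12,\frac{d+1}{d+5}\Big\},\qquad\alpha_3=\max\Big\{\frac12,\frac{d+5}{d+17}\Big\}.$$

TABLE I: Exponent of $n$ in the best local regret.

| Class | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=7$ | $d=8$ | $d=12$ |
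|---|---|---|---|---|---|---|---|
| Saddle point | 1/2 | 5/9 | 3/5 | 7/11 | 5/7 | 11/15 | 15/19 |
| 2 registers | 1/2 | 1/2 | 1/2 | 5/9 | 2/3 | 9/13 | 13/17 |
| 3 registers | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 13/25 | 17/29 |
| 4 registers | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 269/533 |

A tuned saddle point algorithm has the optimal exponent on cycles. On two-dimensional grids no tuning does, although the global regret can be kept at $O(N\sqrt{nT})$. Up to dimension three this loss is avoidable with the same memory and communication, because (8) attenuates high frequencies more strongly than (1). Each further register supplies two more orders of attenuation and so covers four more dimensions.

## VI. Conclusion

We determined the exponent of the best long-horizon local regret on periodic grids, for the linear saddle point family and for all one-message algorithms of the form (2) with $m\ge2$ registers. For saddle point algorithms, local regret is polynomially larger than the attainable global regret in every dimension above one. With $m$ registers the optimal exponent is reached exactly when $d\le4m-5$. The lower bounds rely on linearity, constant coefficients shared by all agents, and a single message per round. We have not determined the exponents for several messages per round.
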